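\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eopt}{\epsilon^{\mathrm{opt}}}

\title{A Short Proof of Birrell's Concentration Inequality for\\ Stochastic Optimization of Unbounded Objective Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Birrell's concentration inequality for the excess risk in stochastic optimization with an unbounded objective and sample reuse. The existing proof has two separate parts: 1) A McDiarmid-type inequality, which controls the tail. 2) A passage through symmetrization, Rademacher complexity and Dudley's theorem for sub-Gaussian processes, which controls the mean. We obtain both the tail and the mean from one weighted McDiarmid inequality, proved by applying Jensen's inequality once per coordinate. The hypotheses and the exponent are unchanged, and the complexity term is divided by four.
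\end{abstract}

\section{Introduction}
This note simplifies the proof of the main result of Birrell \cite{B25}, the concentration inequality for stochastic optimization stated there as Theorem 4.5. In its setting, each of $n$ data points $X_i\sim P_X$ is paired with $m$ auxiliary samples $Y_{i,j}\sim P_Y$, and all of these variables are independent. An objective $g_\theta$, $\theta\in\Theta$, has population and empirical risks
\begin{align}\label{eq:risks}
R(\theta)\coloneqq E_{P_X\times P_Y}[g_\theta]\,,\qquad
\widehat R(\theta)\coloneqq\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m g_\theta(X_i,Y_{i,j})\,.
\end{align}
The theorem asserts that if $\theta^*$ minimizes $\widehat R$ up to an error $\eopt$, then for $t\geq0$
\begin{align}\label{eq:target}
\mathbb{P}\Big(R(\theta^*)-\inf_\Theta R\geq t+2C_{n,m}+\eopt\Big)
\leq\exp\Big(-n\sup_{\lambda\in[0,K_X)}\big\{\lambda t/2-\xi_X(\lambda)-m\xi_Y(\lambda/m)\big\}\Big)\,.
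\end{align}
The functions $\xi_X,\xi_Y$ measure how $g_\theta$ responds to a change of sample. The term $C_{n,m}$ is an entropy integral over $\Theta$ multiplied by the $L^2$ norm of a sample-dependent Lipschitz constant in $\theta$. Precise definitions appear in Section \ref{sec:ULLN}.

The obstacle is that this Lipschitz constant need not have exponential moments. The inequality that gives the exponent in \eqref{eq:target} therefore cannot use it to compare nearby parameters, and \cite{B25} develops a second set of tools for that purpose. We instead insert a weight into the first inequality. The zero weight gives the exponent. A weight proportional to the squared Lipschitz constant gives the comparison of nearby parameters, and only the expectation of the weight enters the result.

\subsection{Contributions}
\begin{itemize}
\item Theorem \ref{thm:weighted} is the weighted inequality. It contains the generalized McDiarmid inequality \cite[Theorem 2.1]{B25}.
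\item Theorem \ref{thm:mean} deduces an entropy bound for the empirical process by working directly on $\Theta$. It needs no random signs, sub-Gaussian processes, sample-dependent covers or truncation of the objective.
\item Theorem \ref{thm:main} proves \eqref{eq:target} under the original hypotheses, with $C_{n,m}/2$ in place of $2C_{n,m}$. The uniform law of large numbers (ULLN) and the $L^1$ error bound of \cite{B25} are obtained along the way.
\end{itemize}
The proofs use only basic integration theory and the inequalities of Jensen and Markov.

\subsection{Related Works}
Kontorovich \cite{Kon14} extended McDiarmid's inequality \cite{McD89} to unbounded metric spaces by comparing each martingale increment with a hyperbolic cosine. Birrell \cite{B25} adapted that argument to mean-differences. With zero weight our proof of Theorem \ref{thm:weighted} reduces to their argument, and we claim no novelty for that case. The sequel \cite{B26} allows more general difference bounds and again controls the mean through Rademacher complexity.

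Subtracting a quadratic term and its expectation in the exponent is the idea of self-normalization; see Bercu and Touati \cite{BT08}, Delyon \cite{Del09} and, for nonlinear functions, Kuzborskij and Szepesv\'ari \cite[Lemma 1]{KS19}. The closest precedent for our use of it is due to Oliveira and Thompson \cite{OT17}. They combine self-normalization with chaining under a square-integrable H\"older constant, and obtain deviation bounds that involve the empirical second moment of that constant. What we add is the observation that Kontorovich's computation accepts an arbitrary additive weight. The self-normalized estimate then needs no proof of its own, and it replaces the Rademacher part of the argument with no loss in the constants.

Entropy bounds originate with Dudley \cite{Dud67}, and the case of a square-integrable Lipschitz constant with Jain and Marcus \cite{JM75}. Textbook treatments use either symmetrization or bracketing with truncation \cite{vdVW96}. We borrow three standard devices: the recursion between maxima over successive covers \cite[Section 3]{Pol90}, the bound of a maximum by a sum of exponentials \cite[Section 2.5]{BLM13}, and the comparison of an empirical minimizer with one fixed parameter. Our estimate at a single scale is an inequality of Nemirovski type; see \cite{DGVW10} for other proofs of such inequalities.

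\section{A Weighted McDiarmid Inequality for Unbounded Functions}\label{sec:weighted}
Every exponential moment bound in this note is an instance of the next theorem. Throughout, $0\cdot\infty\coloneqq0$ and $\cosh(\infty)\coloneqq\infty$.

\begin{theorem}\label{thm:weighted}
Let $P$ be the product measure of probability spaces $(\mathcal W_i,P_i)$, $i=1,\dots,s$, and let $\phi\in L^1(P)$. Write $\phi_i(w_1,\dots,w_i)$ for the integral of $\phi$ over $w_{i+1},\dots,w_s$, defined wherever it converges absolutely. Thus $\phi_s=\phi$ and $\phi_0=E_P[\phi]$. Suppose that measurable functions $h_i:\mathcal W_i^2\to[0,\infty]$ satisfy
\begin{align}\label{eq:diff}
|\phi_i(w_1,\dots,w_{i-1},w)-\phi_i(w_1,\dots,w_{i-1},w')|\leq h_i(w,w')
\end{align}
whenever both terms are defined. Then for any weight $V=\sum_{i=1}^s v_i(w_i)$ with $v_i\in L^1(P_i)$,
\begin{align}\label{eq:weighted}
E_P\big[e^{\phi-E_P[\phi]-V-E_P[V]}\big]\leq\prod_{i=1}^s\kappa_i\,,\qquad
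\kappa_i\coloneqq\iint\cosh\big(h_i(w,w')\big)\,e^{-v_i(w)-v_i(w')}P_i(dw)P_i(dw')\,.
\end{align}
\end{theorem}

\begin{remark}
Taking $V=0$ and replacing $(\phi,h_i)$ by $(\lambda\phi,|\lambda|h_i)$ gives
\[
E_P\big[e^{\lambda(\phi-E_P[\phi])}\big]\leq\prod_{i=1}^s E_{P_i\times P_i}[\cosh(\lambda h_i)]\,,\qquad\lambda\in\mathbb R\,.
\]
Together with Markov's inequality, this is \cite[Theorem 2.1]{B25}.
\end{remark}

\begin{proof}
By Fubini's theorem, for almost every $(w_1,\dots,w_{i-1})$ the function $u\coloneqq\phi_i(w_1,\dots,w_{i-1},\cdot)$ is $P_i$-integrable with mean $\phi_{i-1}$. Jensen's inequality, applied to $-u-v_i$, gives
\begin{align}\label{eq:onestep}
\int e^{\phi_i-\phi_{i-1}-v_i-E_{P_i}[v_i]}\,dP_i
&\leq E_{P_i}[e^{u-v_i}]\,E_{P_i}[e^{-u-v_i}]\\
&=\iint\cosh\big(u(w)-u(w')\big)\,e^{-v_i(w)-v_i(w')}P_i(dw)P_i(dw')\leq\kappa_i\,.\notag
\end{align}
To check the equality, expand $\cosh$ into two exponentials; each double integral factors. The $i$-th integrand on the left of \eqref{eq:onestep} depends only on $w_1,\dots,w_i$, and the product of these integrands is $e^{\phi-E_P[\phi]-V-E_P[V]}$. Integrating that product in the order $w_s,\dots,w_1$ proves \eqref{eq:weighted}.
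\end{proof}

\section{A Uniform Law of Large Numbers with Sample Reuse}\label{sec:ULLN}
From now on $(\Theta,d)$ is a nonempty separable pseudometric space of diameter $D$. An $r$-cover is a set $T\subset\Theta$ such that every parameter is at distance at most $r$ from some point of $T$. Let $N(r)\in\mathbb Z^+\cup\{\infty\}$ be the smallest size of an $r$-cover, and put
\begin{align}
\omega(r)\coloneqq\min\Big\{1,\sqrt{2\log N(r)/n}\Big\}\,,\qquad J_n\coloneqq8\int_0^{D/2}\omega(r)\,dr\,.
\end{align}

\subsection{Bounding the Mean with a Quadratic Weight}

\begin{theorem}\label{thm:mean}
Suppose $0<D<\infty$. Let $W_1,\dots,W_n$ be independent random elements of a measurable space $\mathcal W$. Let $f_\theta:\mathcal W\to\mathbb R$, $\theta\in\Theta$, and $\ell:\mathcal W\to[0,\infty)$ be measurable, with every $f_\theta(W_i)$ integrable and
\[
|f_\theta-f_{\theta'}|\leq d(\theta,\theta')\,\ell\quad\text{for all }\theta,\theta'\,,\qquad
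\Lambda\coloneqq\Big(\frac1n\sum_{i=1}^n\E[\ell(W_i)^2]\Big)^{1/2}<\infty\,.
\]
Then $S_\theta\coloneqq\frac1n\sum_{i=1}^n\big(f_\theta(W_i)-\E[f_\theta(W_i)]\big)$ satisfies $\E[\sup_\theta S_\theta]\leq\Lambda J_n$.
\end{theorem}

\begin{proof}
The map $\theta\mapsto S_\theta$ is Lipschitz with the random constant $\frac1n\sum_i(\ell(W_i)+\E[\ell(W_i)])$, whose mean is at most $2\Lambda$. By separability, its supremum over any subset of $\Theta$ is measurable. For $k\geq0$ let $r_k\coloneqq2^{-k}D$, and let $T_k$ be a smallest $r_k$-cover, or $T_k\coloneqq\Theta$ if no finite one exists. Set $M_k\coloneqq\E[\sup_{T_k}S_\theta]$ and $M\coloneqq\E[\sup_\Theta S_\theta]$. Since $T_0$ is a single point, $M_0=0$. The Lipschitz property gives
\begin{align}\label{eq:crude}
M_k\leq M\leq M_k+2\Lambda r_k\,.
\end{align}
Hence the $M_k$ are finite and converge to $M$. We claim that
\begin{align}\label{eq:step}
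M_k-M_{k-1}\leq2\Lambda r_{k-1}\,\omega(r_k)\,,\qquad k\geq1\,.
\end{align}

If $\omega(r_k)=1$, this follows from \eqref{eq:crude}. Otherwise $T_k$ is finite. Write $r=r_{k-1}$, choose for each $\theta\in T_k$ a point $\theta'\in T_{k-1}$ with $d(\theta,\theta')\leq r$, and let $\Delta\coloneqq\max_{\theta\in T_k}(S_\theta-S_{\theta'})/r$. Then $M_k-M_{k-1}\leq r\,\E[\Delta]$. For $\lambda>0$ and $\theta\in T_k$, apply Theorem \ref{thm:weighted} to the laws of the $W_i$ with
\[
\phi=\frac\lambda r\sum_{i=1}^n(f_\theta-f_{\theta'})(w_i)\,,\qquad
h_i(w,w')=\lambda\ell(w)+\lambda\ell(w')\,,\qquad v_i=\lambda^2\ell^2\,.
\]
Here $\kappa_i\leq1$, because $\cosh(a+b)\leq e^{(a+b)^2/2}\leq e^{a^2+b^2}$. The weight $V$ is the same for every $\theta$ and has mean $n\lambda^2\Lambda^2$. Jensen's inequality and \eqref{eq:weighted} therefore give
\[
e^{n\lambda\E[\Delta]-2n\lambda^2\Lambda^2}
\leq\E\big[e^{n\lambda\Delta-V-\E[V]}\big]
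\leq\sum_{\theta\in T_k}\E\big[e^{n\lambda(S_\theta-S_{\theta'})/r-V-\E[V]}\big]\leq N(r_k)\,.
\]
Thus $\E[\Delta]\leq\inf_{\lambda>0}\{2\lambda\Lambda^2+\log N(r_k)/(n\lambda)\}=2\Lambda\,\omega(r_k)$, which proves \eqref{eq:step}.

Finally, $r_{k-1}=4(r_k-r_{k+1})$ and $\omega$ is non-increasing, so the right-hand side of \eqref{eq:step} is at most $8\Lambda\int_{r_{k+1}}^{r_k}\omega$. Summing over $k\geq1$ gives $M\leq\Lambda J_n$.
\end{proof}

We now specialize to sample reuse. Fix $n,m\in\mathbb Z^+$, probability spaces $(\mathcal X,P_X)$ and $(\mathcal Y,P_Y)$, and measurable functions $g_\theta:\mathcal X\times\mathcal Y\to\mathbb R$. With independent samples and risks as in \eqref{eq:risks}, set
\[
Z_\theta\coloneqq R(\theta)-\widehat R(\theta)\,.
\]
The following condition on the parameter dependence is \cite[Assumption 3.7]{B25}.

\begin{assumption}\label{as:param}
There are real numbers $c_\theta$, $\theta\in\Theta$, such that:
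\begin{enumerate}
\item $|g_\theta-c_\theta|\leq H$ for all $\theta$, where $H$ is real-valued and $P_X\times P_Y$-integrable.
\item $|(g_\theta-c_\theta)-(g_{\theta'}-c_{\theta'})|\leq d(\theta,\theta')\,L$ for all $\theta,\theta'$, where $L:\mathcal X\times\mathcal Y\to(0,\infty)$ is measurable.
\end{enumerate}
\end{assumption}

The shift $c_\theta$ cancels in $Z_\theta$. Consequently $|Z_\theta|\leq E_{P_X\times P_Y}[H]+\frac1{nm}\sum_{i,j}H(X_i,Y_{i,j})$, and $\theta\mapsto Z_\theta$ is continuous by dominated convergence. So $\sup_\theta(\pm Z_\theta)$ are finite, measurable and integrable functions of the samples. Define
\begin{align}
\Lambda_m&\coloneqq\Big(\big(1-\tfrac1m\big)\int E_{P_Y}[L(x,\cdot)]^2\,P_X(dx)+\tfrac1mE_{P_X\times P_Y}[L^2]\Big)^{1/2}\,,\\
C_{n,m}&\coloneqq2\Lambda_m\inf_{\eta>0}\Big\{4\eta+1_{\eta<D}\,8\sqrt2\,n^{-1/2}\int_{\eta/2}^{D/2}\sqrt{\log N(r)}\,dr\Big\}\,.\label{eq:C}
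\end{align}
This $C_{n,m}$ is exactly the constant of \cite{B25}. Bounding $\omega$ by $1$ for $r\leq\eta/2$, and by the square root for $r>\eta/2$, shows that $J_n$ is at most the infimum in \eqref{eq:C}. Hence $\Lambda_mJ_n\leq C_{n,m}/2$.

\begin{lemma}\label{lem:mean}
Under Assumption \ref{as:param}, $\E[\sup_\theta(\pm Z_\theta)]\leq C_{n,m}/2$.
\end{lemma}

\begin{proof}
If $D=0$ then $Z_\theta$ does not depend on $\theta$, and the expectation is zero. If $D>0$ then $N(r)\geq2$ for $r<D/2$. In that case $J_n>0$, and $J_n=\infty$ if $D=\infty$. As $\Lambda_m>0$, we have $C_{n,m}=\infty$ unless $D$ and $\Lambda_m$ are both finite, which we now assume.

Apply Theorem \ref{thm:mean} to the blocks $W_i=(X_i,Y_{i,1},\dots,Y_{i,m})$, with
\[
f_\theta(x,y_1,\dots,y_m)=\mp\frac1m\sum_{j=1}^m\big(g_\theta(x,y_j)-c_\theta\big)\,,\qquad
\ell(x,y_1,\dots,y_m)=\frac1m\sum_{j=1}^mL(x,y_j)\,.
\]
Then $S_\theta=\pm Z_\theta$. Expanding $\ell^2$ into its $m$ diagonal and $m(m-1)$ off-diagonal terms gives $\Lambda=\Lambda_m$.
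\end{proof}

\subsection{Bounding the Fluctuations with the Zero Weight}
The condition on the sample dependence is \cite[Assumption 3.1]{B25}.

\begin{assumption}\label{as:sample}
There are real-valued $h_{\mathcal X}\in L^1(P_X\times P_X\times P_Y)$ and $h_{\mathcal Y}\in L^1(P_Y\times P_Y)$, constants $K_X,K_Y\in(0,\infty]$ with $K_X/m\leq K_Y$, and functions $\xi_X:[0,K_X)\to[0,\infty)$ and $\xi_Y:[0,K_Y)\to[0,\infty)$ such that:
\begin{enumerate}
\item For all $\theta,x,x',y,y'$,
\[
|g_\theta(x,y)-g_\theta(x',y)|\leq h_{\mathcal X}(x,x',y)\,,\qquad|g_\theta(x,y)-g_\theta(x,y')|\leq h_{\mathcal Y}(y,y')\,.
\]
\item With $\bar h_{\mathcal X}(x,x')\coloneqq E_{P_Y}[h_{\mathcal X}(x,x',\cdot)]$, we have $E_{P_X\times P_X}[\cosh(\lambda\bar h_{\mathcal X})]\leq e^{\xi_X(\lambda)}$ for $\lambda\in[0,K_X)$.
\item $E_{P_Y\times P_Y}[\cosh(\lambda h_{\mathcal Y})]\leq e^{\xi_Y(\lambda)}$ for $\lambda\in[0,K_Y)$.
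\end{enumerate}
\end{assumption}

For $\lambda\in[0,K_X)$ we abbreviate $\xi(\lambda)\coloneqq\xi_X(\lambda)+m\xi_Y(\lambda/m)$.

\begin{lemma}\label{lem:tail}
Let Assumptions \ref{as:param} and \ref{as:sample} hold, and fix $\theta_0\in\Theta$. Let $F$ be any one of $\sup_\theta Z_\theta$, $\sup_\theta(-Z_\theta)$ and $\frac12(\sup_\theta Z_\theta-Z_{\theta_0})$. Then
\begin{align}\label{eq:tail}
\mathbb P(F-\E[F]\geq a)\leq e^{-n(\lambda a-\xi(\lambda))}\qquad\text{for all }a\in\mathbb R\,,\ \lambda\in[0,K_X)\,.
\end{align}
\end{lemma}

\begin{remark}
The first two choices of $F$, combined with Lemma \ref{lem:mean}, give the ULLN \cite[Theorem 3.11]{B25} with $C_{n,m}/2$ in place of $C_{n,m}$. Only the third choice is used below.
\end{remark}

\begin{proof}
If every $Z_\theta$ moves by at most $b$, then so does $F$. Therefore replacing $y_{i,j}$ by $y'$ changes $n\lambda F$ by at most $\frac\lambda m h_{\mathcal Y}(y_{i,j},y')$. Replacing $x_i$ by $x'$ changes it by at most $\frac\lambda m\sum_jh_{\mathcal X}(x_i,x',y_{i,j})$.

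List the $n$ coordinates $x_i$ before the $nm$ coordinates $y_{i,j}$. Integrating over later coordinates shows that $\phi=n\lambda F$ satisfies \eqref{eq:diff}, with bound $\lambda\bar h_{\mathcal X}$ at each $x$-coordinate and $\frac\lambda m h_{\mathcal Y}$ at each $y$-coordinate. Theorem \ref{thm:weighted} with $V=0$ yields
\[
\E\big[e^{n\lambda(F-\E[F])}\big]\leq e^{n\xi_X(\lambda)+nm\xi_Y(\lambda/m)}=e^{n\xi(\lambda)}\,,
\]
and Markov's inequality gives \eqref{eq:tail}.
\end{proof}

\section{The Concentration Inequality for Stochastic Optimization}\label{sec:opt}
The last hypothesis is \cite[Assumption 4.1]{B25}, whose independence requirement is already in force.

\begin{assumption}\label{as:opt}
The set $\Theta$ carries a $\sigma$-algebra for which $(\theta,x,y)\mapsto g_\theta(x,y)$ is measurable, and the $g_\theta$ have a common $P_X\times P_Y$-integrable lower bound. The $\Theta$-valued random variable $\theta^*$ satisfies $\widehat R(\theta^*)\leq\inf_\Theta\widehat R+\eopt$ almost surely, for a constant $\eopt\geq0$.
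\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:param} and \ref{as:opt}, every $g_\theta$ is integrable, and the excess risk $\mathcal E\coloneqq R(\theta^*)-\inf_\Theta R$ is a finite nonnegative random variable with
\begin{align}\label{eq:L1}
\E[\mathcal E]\leq\tfrac12C_{n,m}+\eopt\,.
\end{align}
If Assumption \ref{as:sample} also holds, then for all $t\geq0$
\begin{align}\label{eq:main}
\mathbb P\big(\mathcal E\geq t+\tfrac12C_{n,m}+\eopt\big)
\leq\exp\Big(-n\sup_{\lambda\in[0,K_X)}\big\{\lambda t/2-\xi_X(\lambda)-m\xi_Y(\lambda/m)\big\}\Big)\,.
\end{align}
In particular, \eqref{eq:target} holds.
\end{theorem}

\begin{remark}
Theorems 4.3 and 4.5 of \cite{B25} are \eqref{eq:L1} and \eqref{eq:main} with $2C_{n,m}$ in place of $\frac12C_{n,m}$. The bound for denoising score matching in \cite[Theorem 5.1]{B25} is proved there by verifying these three assumptions, so its complexity term is also divided by four.
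\end{remark}

\begin{proof}
We have $|g_\theta|\leq H+|c_\theta|$, so $R$ is finite, and it is measurable by Fubini's theorem. The common lower bound makes $\inf_\Theta R$ finite. We may assume $C_{n,m}<\infty$.

Fix $\theta_0\in\Theta$, and put $\delta\coloneqq R(\theta_0)-\inf_\Theta R$ and $F\coloneqq\frac12(\sup_\theta Z_\theta-Z_{\theta_0})$. Almost surely,
\begin{align}\label{eq:decomp}
\mathcal E=(Z_{\theta^*}-Z_{\theta_0})+\big(\widehat R(\theta^*)-\widehat R(\theta_0)\big)+\delta\leq2F+\eopt+\delta\,.
\end{align}
Since $\E[Z_{\theta_0}]=0$, Lemma \ref{lem:mean} gives $2\E[F]\leq\frac12C_{n,m}$. Taking expectations in \eqref{eq:decomp}, and choosing $\theta_0$ so that $\delta\to0$, proves \eqref{eq:L1}.

Under Assumption \ref{as:sample}, \eqref{eq:decomp} and Lemma \ref{lem:tail} give, for each $\lambda\in[0,K_X)$,
\[
\mathbb P\big(\mathcal E\geq t+\tfrac12C_{n,m}+\eopt\big)
\leq\mathbb P\big(F-\E[F]\geq(t-\delta)/2\big)
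\leq e^{-n(\lambda(t-\delta)/2-\xi(\lambda))}\,.
\]
The left-hand side does not depend on $\theta_0$. Let $\delta\to0$ and then optimize over $\lambda$ to obtain \eqref{eq:main}.
\end{proof}

\subsection{Comparison with the Earlier Proof}
Both proofs contain one integration coordinate by coordinate and one sum over dyadic scales. Table \ref{tab:comparison} shows what happens to the other steps. In addition, taking the minimum with $1$ in the definition of $\omega$ removes the need to choose a final scale, and it covers infinite covering numbers at the same time.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Step & Proof in \cite{B25} & This note\\
\midrule
Tail bound & Theorem 2.1 & \eqref{eq:weighted} with zero weight\\
Maximum over a finite set & cited sub-Gaussian maximal inequality & \eqref{eq:weighted} with quadratic weight\\
Reduction to random signs & Theorem D.1 & not needed\\
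Sum over scales & chains of composed maps, Theorem C.3 & scalar recursion \eqref{eq:step}\\
Sample-dependent covers & Theorem C.5 & not needed\\
Suprema in the error decomposition & two & one\\
Resulting complexity term & $2C_{n,m}$ & $C_{n,m}/2$\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs of \eqref{eq:target}.}\label{tab:comparison}
\end{table}

Although we do not use it, the empirical Rademacher bound of \cite[Theorem 3.5]{B25} also follows from Theorem \ref{thm:mean}, with the same constants. Fix points $z_1,\dots,z_n$ such that $\theta\mapsto g_\theta(z_i)$ is $L(z_i)$-Lipschitz, and let $\sigma_i$ be independent uniform signs. Take $W_i=(\sigma_i,i)$, $f_\theta(\sigma,i)=\sigma g_\theta(z_i)$ and $\ell(\sigma,i)=L(z_i)$. The cases $D\in\{0,\infty\}$ are trivial. Separability served only to ensure measurability, which is automatic on this finite probability space.

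\section{Conclusion}
The two tools behind the concentration inequality of \cite{B25} are consequences of the single estimate \eqref{eq:onestep}. With zero weight it controls the fluctuations of the empirical process, and with a quadratic weight it controls the mean using only a second moment of the Lipschitz constant. This gives a self-contained proof of the theorem under its original hypotheses, with the same exponent and a smaller complexity term.

\end{document}
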